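\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\op}{\boldsymbol{\nu}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Stability of $L_p$-Regularized Reconstruction\\ from a Single Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reconstructed image can be trusted only if it tolerates small errors in
the data. For $L_p$-regularized linear inverse problems, del Aguila Pla,
Neumayer, and Unser proved that the solution map is H\"older continuous
for $p\in[2,\infty)$ and locally Lipschitz continuous for $p\in(1,2)$. We
give a shorter, self-contained proof in which both bounds are read off one
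inequality for a moment of order $p-2$. The proof needs fewer assumptions
and removes a factor $2^{2-p}$ from the Lipschitz bound. The resulting
constants are optimal.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{maging} systems deliver indirect and noisy measurements,
from which an image is commonly recovered by minimizing a data-fidelity
term plus a regularizer. The standard example is
\begin{equation}\label{eq:bridge}
  \min_{\mathbf f\in\R^N}\bigl\{\norm{\y-\mathbf A\mathbf f}_2^2
  +\lambda\norm{\mathbf f}_p^p\bigr\},
\end{equation}
where the matrix $\mathbf A$ models the device and $\y\in\R^M$ holds the
data. The effect of noise on the solution $\mathbf f_\y$ is quantified by
bounds of the form
\[
  \norm{\mathbf f_{\y_1}-\mathbf f_{\y_2}}_p
  \le K\norm{\y_1-\y_2}_2^{\beta}.
\]
Del Aguila Pla, Neumayer, and Unser~\cite{PNU} obtained such bounds with
explicit constants, for general data terms and in the spaces
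$L_p(\Omega)$. Their main result gives $\beta=1/(p-1)$ on all of $\R^M$ if
$p\ge2$, and $\beta=1$ on compact sets if $1<p<2$.

In this paper, we derive both cases from one computation on the segment
that joins the two solutions. If $d$ is the length of that segment, the
computation gives
\[
  \lambda p(p-1)\,d^{p-1}\,\Ex Z^{p-2}\le K_p\norm{\y_1-\y_2}_2 .
\]
Here, $K_p$ is a Lipschitz constant attached to the data term, and $Z$ is
the gap between a random time in $[0,1]$ and the time at which a random
pixel crosses zero. For $p\ge2$, we use that $Z$ is rarely small. For
$p<2$, we use that $Z$ is rarely large. The change of behavior at $p=2$ is
thus the change of sign of the exponent $p-2$.

\subsection{Related Work}

The proof in~\cite{PNU} combines a representer theorem with an abstract
stability theorem, whose growth hypothesis is then verified in two
different ways. For $p\ge2$, a two-point inequality for
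$\operatorname{sign}(x)|x|^{p-1}$ is quoted from~\cite{Zal}. For $p<2$, a
mean-value lemma is proved by cases on signs and fed into a weighted
H\"older inequality with three auxiliary exponents. In our argument,
Lemma~\ref{lem:moment} serves all $p$ at once. What remains is to minimize
a function of one variable for $p\ge2$ and to apply Jensen's inequality
for $p<2$. There is no two-point inequality to import, no case analysis on
signs, and no auxiliary exponent to tune.

One can also shorten the proof in~\cite{PNU} by quoting quantitative
uniform convexity of $L_p$~\cite{Xu,BCL}, but those results contain the
difficulty. The self-contained account in~\cite[Theorem~2.5]{Carlen}
differentiates twice on simple functions and then uses density for $p\le2$,
and it treats $p>2$ separately through Clarkson's inequality. We
differentiate under the integral only once, so that no approximation is
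needed. Convexity estimates of this kind have also been applied to the
stability of learning algorithms~\cite{WRP}. Recent work on regularized
least squares, by other methods, includes~\cite{BIJMN,SHN}.

The individual devices that we use are known. Subtracting two optimality
conditions is standard and underlies~\cite[Theorem~5]{PNU}. Integrating
$|x|^{p-2}$ along a segment is customary for the
$p$-Laplacian~\cite[Section~10]{Lind}, where sharp pointwise inequalities
are available~\cite{Bys}. Turning the $p$th power of one function into a
probability density, and dividing the other function by the first, appears
in Hanche-Olsen's qualitative proof of uniform
convexity~\cite[Lemma~2]{HO}. Our Jensen step is a form of the reverse
H\"older inequality behind second-derivative proofs such as~\cite{BCL}.
Our contribution is to combine these devices into one exact moment formula
that yields the whole theorem.

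\section{Variational Regularization in $L_p$}\label{sec:setting}

Let $(\Omega,\mu)$ be a measure space, $p\in(1,\infty)$, and $\lambda>0$.
Images are elements of the real space $L_p(\Omega)$, whose norm we write
as $\norm{\cdot}_p$. The counting measure gives $\ell_p$ and $\R^N$ as
special cases. Given a bounded linear operator
$\op\colon L_p(\Omega)\to\R^M$ and a function
$E\colon\R^M\times\R^M\to[0,\infty)$, we set $D_\y(f)=E(\y,\op(f))$ and
study
\begin{equation}\label{eq:problem}
  \min_{f\in L_p(\Omega)}J(\y,f),\qquad
  J(\y,f)=D_\y(f)+\lambda\norm{f}_p^p .
\end{equation}
We write $\langle\nabla D_\y(f),h\rangle$ for the derivative of $D_\y$ at
$f$ in the direction $h$.

\section{Stability of Solutions}

We make two assumptions.
\begin{enumerate}
\item[(A1)] The function $E(\y,\cdot)$ is convex for every $\y$.
\item[(A2)] The function $E(\y,\cdot)$ is differentiable for every $\y$,
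and there is a constant $K_p$ such that
\[
  |\langle\nabla D_{\y_1}(f)-\nabla D_{\y_2}(f),h\rangle|
  \le K_p\norm{\y_1-\y_2}_2\norm{h}_p
\]
for all $\y_1,\y_2\in\R^M$ and $f,h\in L_p(\Omega)$.
\end{enumerate}
Both are among the hypotheses of~\cite{PNU}. That paper also requires
strict convexity of $E(\y,\cdot)$, linear independence of the components
of $\op$, and, for $p<2$, continuity of $\y\mapsto D_\y(\tilde f)$ for some
$\tilde f$. We need none of these. Theorems~\ref{th:holder}
and~\ref{th:lip} below imply Theorems~3, 4, 11, and~12 of~\cite{PNU}. They
are proved in Section~\ref{sec:proofs}.

\subsection{H\"older Continuity for $p\in[2,\infty)$}

\begin{theorem}[Global H\"older Bound]\label{th:holder}
Let $p\in[2,\infty)$ and let (A1) and (A2) hold. Then \eqref{eq:problem}
has exactly one solution $f_\y$ for each $\y$, and all $\y_1,\y_2\in\R^M$
satisfy
\begin{equation}\label{eq:holder}
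  \norm{f_{\y_1}-f_{\y_2}}_p\le
  \Bigl(\frac{2^{p-2}K_p}{\lambda p}\,\norm{\y_1-\y_2}_2\Bigr)^{\frac1{p-1}} .
\end{equation}
\end{theorem}

The exponent and the constant are those of~\cite{PNU}.

\subsection{Local Lipschitz Continuity for $p\in(1,2)$}

\begin{theorem}[Local Lipschitz Bound]\label{th:lip}
Let $p\in(1,2)$ and let (A1) and (A2) hold. Then \eqref{eq:problem} has
exactly one solution $f_\y$ for each $\y$. If $Y\subset\R^M$ is nonempty
and bounded, then $r_p(Y)=\sup_{\y\in Y}\norm{f_\y}_p$ is finite, and all
$\y_1,\y_2\in Y$ satisfy
\begin{equation}\label{eq:lip}
  \norm{f_{\y_1}-f_{\y_2}}_p\le
  \frac{r_p(Y)^{2-p}K_p}{\lambda p(p-1)}\,\norm{\y_1-\y_2}_2 .
\end{equation}
\end{theorem}

In~\cite{PNU}, $r_p(Y)$ is an upper bound on the same norms, and the
estimate has $(2r_p(Y))^{2-p}$ where we have $r_p(Y)^{2-p}$. The explicit
bound $\lambda r_p(Y)^p\le\sup_{\y\in Y}J(\y,\tilde f)$ given there remains
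valid for every $\tilde f$, because
$\lambda\norm{f_\y}_p^p\le J(\y,f_\y)\le J(\y,\tilde f)$.

\subsection{Tightness of the Bounds}

Tightness was left open in~\cite{PNU}. A one-pixel example, which plays no
part in the proofs, settles it in the worst case over data terms. Take
$L_p(\Omega)=\R$, $M=1$, $\op(f)=f$, $q=p/(p-1)$, $\eta>0$, and
\[
  E(y,z)=\frac{\eta}{p}|z|^p-yz+\frac{\eta^{1-q}}{q}|y|^q .
\]
Young's inequality gives $E\ge0$. All the hypotheses of~\cite{PNU} hold,
with $K_p=1$, and
\[
  f_y=\operatorname{sign}(y)
  \Bigl(\frac{|y|}{\lambda p+\eta}\Bigr)^{\frac1{p-1}} .
\]
For $p\ge2$, every pair $y_2=-y_1$ gives equality in \eqref{eq:holder}
once $\lambda p$ is replaced by $\lambda p+\eta$. For $p<2$ and
$Y=[0,\rho]$ with $\rho>0$, the slope of $y\mapsto f_y$ at $\rho$ is
\[
  \frac{r_p(Y)^{2-p}}{(\lambda p+\eta)(p-1)} .
\]
Since $\eta$ is arbitrary, neither the exponent in \eqref{eq:holder} nor
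the constants in \eqref{eq:holder} and \eqref{eq:lip} can be improved in
general. The slope is unbounded as $\rho\to\infty$, so there is no global
Lipschitz bound for $p<2$ under these hypotheses.

\section{Mathematical Formalization}\label{sec:proofs}

Assume (A1) and (A2). The functional $J(\y,\cdot)$ is continuous, convex,
and at least $\lambda\norm{\cdot}_p^p$, so it has a minimizer
(Proposition~\ref{prop:exist}). The minimizer is unique because
$x\mapsto|x|^p$ is strictly convex.

\subsection{A Moment Inequality for All $p$}

Fix $\y_1,\y_2\in\R^M$ and put
\[
  f_i=f_{\y_i},\qquad h=f_2-f_1,\qquad d=\norm{h}_p .
\]
Both \eqref{eq:holder} and \eqref{eq:lip} are trivial if $d=0$, so let
$d>0$. Draw a point $\omega$ from the probability measure
$d^{-p}|h|^p\dd\mu$ on $\{h\ne0\}$ and, independently, a uniform time
$T\in[0,1]$. Define
\[
  X=-\frac{f_1(\omega)}{h(\omega)},\qquad Z=|T-X| .
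\]
Thus $X$ is the time $t$ at which $f_1+th$ vanishes at $\omega$, and $Z>0$
almost surely. With $c=\int_{\{h=0\}}|f_1|^p\dd\mu\ge0$, these definitions
give
\begin{equation}\label{eq:line}
  \varphi(t):=\norm{f_1+th}_p^p=c+d^p\,\Ex|t-X|^p,\qquad t\in\R .
\end{equation}

\begin{lemma}[Moment Inequality]\label{lem:moment}
For every $p\in(1,\infty)$,
\begin{equation}\label{eq:moment}
  \lambda p(p-1)\,d^{p-1}\,\Ex Z^{p-2}\le K_p\norm{\y_1-\y_2}_2 .
\end{equation}
\end{lemma}

\begin{proof}
On $[-2,2]$, the derivative of $t\mapsto|t-X|^p$ is bounded in modulus by
$p(2+|X|)^{p-1}$, which is integrable since $\Ex|X|^p<\infty$ by
\eqref{eq:line}. We may therefore differentiate \eqref{eq:line} once under
the expectation. That derivative is a primitive of the nonnegative,
locally integrable function $t\mapsto p(p-1)|t-X|^{p-2}$. Hence, by
Tonelli's theorem,
\begin{align*}
  \varphi'(1)-\varphi'(0)
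  &=p(p-1)\,d^p\,\Ex\int_0^1|t-X|^{p-2}\dd t\\
  &=p(p-1)\,d^p\,\Ex Z^{p-2}.
\end{align*}
Now let $a_i(t)=D_{\y_i}(f_1+th)$. The function $a_1+\lambda\varphi$ is
minimal at $0$, and $a_2+\lambda\varphi$ is minimal at $1$. Using this,
then the convexity of $a_1$, and then (A2), we get
\begin{align*}
  \lambda\bigl(\varphi'(1)-\varphi'(0)\bigr)
  &=a_1'(0)-a_2'(1)\\
  &\le a_1'(1)-a_2'(1)\le K_p\norm{\y_1-\y_2}_2\,d .
\end{align*}
Combine the two displays and divide by $d$.
\end{proof}

\subsection{Proofs of the Main Statements}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
The function
\[
  x\mapsto\Ex|T-x|^{p-2}=\int_{x-1}^{x}|s|^{p-2}\dd s
\]
has derivative $|x|^{p-2}-|x-1|^{p-2}$, where $|s|^0=1$. As $p\ge2$, it is
smallest at $x=1/2$, where it equals $2^{2-p}/(p-1)$. Averaging over $X$
gives $\Ex Z^{p-2}\ge2^{2-p}/(p-1)$, and \eqref{eq:moment} yields
\eqref{eq:holder}.
\end{proof}

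\begin{proof}[Proof of Theorem~\ref{th:lip}]
Let $r=\max\{\norm{f_1}_p,\norm{f_2}_p\}$. By convexity, $\varphi\le r^p$
on $[0,1]$, so \eqref{eq:line} gives $\Ex Z^p\le(r/d)^p$. As $p<2$, the
function $s\mapsto s^{(p-2)/p}$ is convex and decreasing on $(0,\infty)$.
By Jensen's inequality,
\[
  \Ex Z^{p-2}\ge(\Ex Z^p)^{\frac{p-2}{p}}\ge(r/d)^{p-2}.
\]
Thus \eqref{eq:moment} yields
$\lambda p(p-1)r^{p-2}d\le K_p\norm{\y_1-\y_2}_2$. This implies
\eqref{eq:lip}, because $r\le r_p(Y)$ for $\y_1,\y_2\in Y$.

To see that $r_p(Y)$ is finite, let $b(t)=D_\y(tf_\y)$ and let $C$ be the
norm of the linear functional $\nabla D_{\mathbf 0}(0)$. The function $b$
is convex, and $b(t)+\lambda|t|^p\norm{f_\y}_p^p$ is minimal at $t=1$.
Together with (A2), this gives
\[
  \lambda p\norm{f_\y}_p^p=-b'(1)\le-b'(0)
  \le(C+K_p\norm{\y}_2)\norm{f_\y}_p .
\]
Hence $\lambda p\norm{f_\y}_p^{p-1}\le C+K_p\norm{\y}_2$, which is bounded
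on $Y$.
\end{proof}

\section{Conclusions}

Between two reconstructions, the slope of the $L_p$ regularizer increases
by an explicit multiple of one moment of order $p-2$. The change in the
data bounds that moment from above, and two elementary lower bounds give
the H\"older and Lipschitz estimates of~\cite{PNU}. The constants so
obtained are optimal over the admissible data terms. A specific data term
and operator may still admit better ones, as happens for Tikhonov least
squares~\cite[Proposition~2]{PNU}.

\appendices
\section{Mathematical Preliminaries}

Besides dominated convergence and Tonelli's theorem, the proofs use two
textbook facts. The first serves only for the existence of solutions.

\begin{proposition}[Existence of Minimizers]\label{prop:exist}
Let $p\in(1,\infty)$. If $F\colon L_p(\Omega)\to\R$ is convex and
continuous, and $F(f)\to\infty$ as $\norm{f}_p\to\infty$, then $F$ attains
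its minimum.
\end{proposition}

This holds in every reflexive Banach space~\cite[Corollary~3.23]{Brezis},
and $L_p(\Omega)$ is reflexive~\cite[Corollary~6.16]{Folland}.

\begin{proposition}[Jensen's Inequality]
If $W>0$ is an integrable random variable and
$\psi\colon(0,\infty)\to[0,\infty)$ is convex, then
$\Ex\psi(W)\ge\psi(\Ex W)$.
\end{proposition}

This follows by bounding $\psi$ from below by a supporting line at $\Ex W$
and taking expectations.

\end{document}
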